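# Gate Sizing for Worst-Case Coupling Noise in Linear RC Networks: A Sharp Threshold Without the Monotonicity Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimality proofs for noise-driven gate sizing assume that enlarging an aggressor never lowers the noise on a victim. The circuit equations violate this assumption. This paper determines what can be guaranteed when noise is taken from those equations, for linear coupled RC networks with size-independent capacitances, finite libraries, and arbitrarily switching aggressors. Let a noise bound $U<1/2$, in units of the supply voltage, be imposed at all driver outputs and at any other chosen nodes. A polynomial-time iteration either proves that no sizing meets the bound, or returns a sizing with noise at most $U/(1-2U)+\varepsilon$ in which no gate is larger than in any sizing that meets the bound. Topology and coupling strength are unrestricted, and per-net budgets on crosstalk-affected delay are handled with the same voltage slack. For every $U\le 1/3$, the value $U/(1-2U)$ is best possible unless P = NP. If each aggressor is instead allowed one transition, guaranteeing any fixed noise level below the supply voltage is NP-hard. Given a verifier, the iteration extends to memoryless nonlinear drivers, where it is compared with the sizings that tolerate a specified supply shift.**

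***Index Terms*—Coupling noise, fixpoint, gate sizing, hardness of approximation, RC networks, signal integrity.**

## I. Introduction

In dense wiring, much of the capacitance of a net belongs to its neighbors. Their switching can put a glitch on the net while it is quiet and can delay its own transitions. Resizing drivers is a convenient repair after routing, because the wires stay in place. It is also a global problem, since a driver that holds its own net more firmly disturbs others more strongly.

Sizing methods for noise were developed by Xiao and Marek-Sadowska [1], Hashimoto *et al.* [2], and Becer *et al.* [3]. Sinha, Zhou, and Chu [4] and Sinha and Zhou [5] gave the problem an optimality theory. They start from the smallest sizes and enlarge the drivers of violating nets. The result is a least fixpoint, which minimizes all gate sizes at once.

That theory assumes that the noise on a net is nonincreasing in the size of its own driver and nondecreasing in the other sizes. The assumption is natural for closed-form estimates such as [6] and [7]. The resulting guarantee, however, concerns the estimate. To our knowledge, no polynomial-time sizing algorithm has had a comparable guarantee for the waveforms of the network itself.

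In this paper, we define noise by the differential equations of the whole network, maximized over all aggressor waveforms as in peak-distortion analysis [8]. Libraries are finite, and capacitances do not depend on the sizes. Monotonicity then fails, and a least solution need not exist. We prove the following results.

1) In every linear coupled RC network with a noise bound $U<1/2$ that covers the driver outputs, an iteration with a moving threshold stays below every feasible sizing. It reaches noise at most $U/(1-2U)+\varepsilon$ or proves infeasibility (Theorem 1). It also accepts per-net settling deadlines under crosstalk, a budgeted form of the extension to delay variation suggested in [5].

2) For $U\le1/3$, any smaller constant is NP-hard to achieve, whatever area is spent (Theorem 2). Thus, if sizing can bring a network to $0.1V_{\rm dd}$, the best level that can be guaranteed in polynomial time is $0.125V_{\rm dd}$, up to $\varepsilon$ and unless P = NP.

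3) If noise is defined by the worst alignment of one transition per aggressor, as in [9], no fixed level below $V_{\rm dd}$ can be guaranteed on general networks unless P = NP (Theorem 3).

4) For memoryless nonlinear drivers whose current is proportional to size, every failing trace supplied by a verifier identifies a gate to enlarge. No gate ever exceeds its size in a solution that tolerates supply shifts equal to the permitted overshoot (Theorem 4).

The positive results apply the classical substitution theorem of circuit theory: a large driver can reproduce the current of a small one if its source may leave the rails slightly. The necessary excursion is bounded by the noise itself. The lower bound shows that RC lines can exploit all of this excursion.

Section II states the problem, and Section III gives the algorithm. Sections IV and V prove the lower bounds. Section VI treats nonlinear drivers, and Section VII concludes.

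## II. Problem Formulation

### A. Motivation

A weakly driven aggressor is also a victim, and its neighbors push it beyond the rails. Its total swing can therefore exceed that of a strongly driven aggressor. A slow victim responds mainly to this swing, so enlarging the aggressor can reduce the noise on the victim. A violation on a net is then no proof that the driver of that net is too small. We need a test that does give such a proof.

### B. Circuit Modeling

Voltages are normalized so that $V_{\rm dd}=1$. The nodes of a network are partitioned into nets. Resistors join nodes of the same net and make each net connected. Capacitors may join any two nodes, or a node and ground, and every node has a path of capacitors to ground.

Net $i$ has a *root* $o_i$, which is the output of gate $i$. The gate is a voltage source $u_i(t)$ behind a conductance $g_i=s(i)/\hat r_i$. Its size $s(i)$ is chosen from a finite library $\Lambda_i$ of positive numbers. We write $S=[s(i)]$ for a sizing and compare sizings componentwise. Only the $g_i$ depend on $S$. All data are rational.

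The node voltages obey

$$C\dot v+G(S)v=\sum_j g_ju_j\,\mathbf e_{o_j},\tag{1}$$

where $\mathbf e_a$ is the unit vector of node $a$. The capacitance matrix $C$ and the conductance matrix $G(S)$, which includes the drivers, are symmetric and positive definite. For bounded measurable inputs on $\mathbb R$, (1) has a unique bounded solution

$$v_a=\sum_j h_{aj}*u_j,\qquad h_{aj}(t)=g_j\,\mathbf e_a^{T}e^{-tC^{-1}G}C^{-1}\mathbf e_{o_j}\quad(t\ge0).\tag{2}$$

Constant inputs show that $\int h_{aj}$ is $1$ if $a$ belongs to net $j$, and $0$ otherwise. Inputs with values in $[0,1]$ are called *legal*.

### C. Problem Definition

Let $a$ be a node of net $i$. Its noise $N_a(S)$ is the supremum of $|v_a(t)|$ over legal inputs with $u_i\equiv0$. Since the other kernels have integral zero,

$$N_a(S)=\frac12\sum_{j\ne i}\|h_{aj}\|_1.\tag{3}$$

Inputs with values in $\{0,1\}$ attain this value. Holding the victim at $1$ gives the same deviation.

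For a deadline $T_a$, the settling error $E_a(S)$ is the supremum of $|v_a(0)-\omega|$ over $\omega\in\{0,1\}$ and legal inputs with $u_i=\omega$ on $[-T_a,0]$. A bound on $E_a$ is thus a delay budget that holds under every behavior of the other nets. With $h^\pm$ denoting positive and negative parts,

$$E_a(S)=N_a(S)+\max\Big\{\int_{T_a}^\infty h_{ai}^+,\ \int_{T_a}^\infty h_{ai}^-\Big\}.\tag{4}$$

An instance specifies a set of *checked* nodes, which must contain every root. Given a nondecreasing cost, such as area, the problem is

$$\begin{aligned}\min\quad&\mathrm{cost}(S)\\ \text{s.t.}\quad&N_a(S)\le U_a,\quad E_a(S)\le B_a&&\text{for every checked }a\\ &s(i)\in\Lambda_i&&\text{for every gate }i.\end{aligned}\tag{5}$$

Here $0<U_a\le1$, and $B_a=\infty$ means that there is no deadline. We put $U\triangleq\max_iU_{o_i}$ and assume $U<1/2$.

We also allow *side constraints* $f(S)\le0$ that can be tested in polynomial time. Each is assigned to a gate $i$, and $f$ must be nondecreasing in all sizes other than $s(i)$. An Elmore delay budget with size-dependent loads is an example. A sizing is *feasible* if it satisfies the constraints in (5) and the side constraints.

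## III. Gate-Size Optimization Under Exact Noise Constraints

### A. Imitating a Smaller Driver

Let $M(S)\triangleq\max_jN_{o_j}(S)$ be the largest noise at a root.

*Lemma 1:* Under legal inputs, every root voltage lies in $[-M(S),1+M(S)]$.

*Proof:* Put $A=C^{-1/2}GC^{-1/2}$ and $x=C^{-1/2}\mathbf e_{o_j}$. Then $h_{o_jj}(t)=g_jx^Te^{-tA}x\ge0$. This kernel has integral $1$, so the contribution of $u_j$ to $v_{o_j}$ lies in $[0,1]$. The other inputs contribute at most $N_{o_j}(S)$ in magnitude. ■

The next lemma replaces the monotonicity assumption.

*Lemma 2:* Let $S\le S'$ and $s(i)=s'(i)$. For every node $a$ of net $i$ and every deadline,

$$\begin{aligned}N_a(S)&\le N_a(S')+2M(S)N_a(S'),\\ E_a(S)&\le E_a(S')+2M(S)N_a(S').\end{aligned}\tag{6}$$

*Proof:* Let $v$ be the response under $S$ to legal inputs $u$. Define

$$u'_j=\rho_ju_j+(1-\rho_j)v_{o_j},\qquad\rho_j=s(j)/s'(j)\in(0,1].$$

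Then $g'_j(u'_j-v_{o_j})=g_j(u_j-v_{o_j})$, so every driver delivers the same current as before. By uniqueness, $v$ is also the response under $S'$ to $u'$.

We have $u'_i=u_i$. By Lemma 1, every other $u'_j$ lies in $[-M(S),1+M(S)]$. Clip $u'$ to $[0,1]$ to obtain legal inputs $u''$, and let $v''$ be their response under $S'$. Clipping leaves input $i$ unchanged and moves the others by at most $M(S)$. With $h'$ denoting the kernels of $S'$,

$$|v_a(t)-v''_a(t)|\le M(S)\sum_{j\ne i}\|h'_{aj}\|_1=2M(S)N_a(S').$$

Apart from legality, the definitions of $N_a$ and $E_a$ restrict only input $i$. Taking suprema gives (6). ■

### B. Evaluating the Constraints

*Lemma 3:* The values $N_a(S)$ and $E_a(S)$ can be computed within additive error $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

*Proof:* By (3) and (4), it suffices to integrate the positive and negative parts of one kernel $h$ over a half-line, with error $O(\eta)$ for a suitably rescaled $\eta<1$. Diagonalizing $A$ gives $h(t)=\sum_rc_re^{-\lambda_rt}$. Standard bounds for rational matrices give a number $K\ge2$ of polynomial bit length with $1/K\le\lambda_r\le K$ and $\sum_r|c_r|\le K$.

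Times outside $[\eta/K,\,K\ln(K^2/\eta)]$ contribute at most $2\eta$. Cover this range by polynomially many intervals $[t,2t]$. The function $h$ is analytic and bounded by $K$ in the right half-plane. By Cauchy's estimate, its Taylor polynomial of degree $D$ at $3t/2$ has error at most $K3^{-D}$ on $[t,2t]$. A polynomial degree therefore suffices.

The Taylor coefficients are obtained from (2) to polynomially many bits by scaling and squaring the matrix exponential. The positive and negative parts of the resulting rational polynomial are integrated after isolating its real roots. ■

### C. Iterative Sizing Algorithm

Fig. 1 gives the algorithm. It follows the upward iteration of [4] and [5], but enlarges a gate only when its violation is too large to be explained by the current overshoot.

> **Algorithm:** Gate sizing with a moving threshold
> **Input:** Network, libraries, constraints, and accuracy $\varepsilon>0$
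> **Output:** A sizing $S$, or "infeasible"
>
> 1) Set $s(i)=\min\Lambda_i$ for all $i$, and $\eta=\varepsilon(1-2U)/3$.
> 2) For each checked $a$, compute $\tilde N_a\in[N_a(S)-\eta,N_a(S)]$ and $\tilde E_a\in[E_a(S)-\eta,E_a(S)]$.
> 3) Set $\tilde M=\eta+\max_j\tilde N_{o_j}$.
> 4) Mark gate $i$ if one of its side constraints fails, or if a checked node $a$ of net $i$ has $\tilde N_a>U_a+2\tilde MU_a$ or $\tilde E_a>B_a+2\tilde MU_a$.
> 5) If no gate is marked, return $S$.
> 6) If a marked gate has its largest size, return "infeasible."
> 7) Move one or more marked gates to their next larger sizes, and go to step 2.

Fig. 1. Gate sizing under exact noise and settling constraints.

*Theorem 1:* Let $U<1/2$. The algorithm runs in time polynomial in the input length and $\log(1/\varepsilon)$, with at most $\sum_i|\Lambda_i|$ passes. If it returns "infeasible," no feasible sizing exists. Otherwise, its output $S$ satisfies $S\le S^*$ for every feasible $S^*$, meets all side constraints, and has

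$$N_a(S)\le\frac{U_a}{1-2U}+\varepsilon,\qquad E_a(S)\le B_a+\frac{2UU_a}{1-2U}+\varepsilon\tag{7}$$

at every checked node.

*Proof:* Every pass except the last enlarges a gate. Together with Lemma 3, this gives the time bound.

Fix a feasible $S^*$. We show that $S\le S^*$ throughout. This holds initially. Suppose that it holds at the start of a pass and that $s(i)=s^*(i)$. The side constraints of $i$ then hold at $S$. Since $\tilde M\ge M(S)$, Lemma 2 gives

$$\tilde N_a\le U_a+2\tilde MU_a,\qquad\tilde E_a\le B_a+2\tilde MU_a\tag{8}$$

at the checked nodes of net $i$. Hence $i$ is not marked.

Every marked gate therefore has $s(i)<s^*(i)$. Its next size exists and is at most $s^*(i)$. This proves the invariant and justifies step 6.

When a sizing is returned, (8) holds at all checked nodes. At the root with the largest $\tilde N$, it gives $\tilde M-\eta\le(1+2\tilde M)U$. Thus

$$\tilde M\le\frac{U+\eta}{1-2U}.$$

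Substitute this into (8) and add the evaluation error $\eta$. Since $U_a\le1$, the terms containing $\eta$ sum to at most $3\eta/(1-2U)=\varepsilon$. ■

*Corollary 1.1:* The output costs no more than the optimum of (5), for all nondecreasing costs simultaneously. If the algorithm is run with the uniform bound $V/(1+2V)$, any sizing that it returns has noise at most $V+\varepsilon$.

## IV. A Matching Lower Bound

In this section and the next, inputs range over $[-1/2,1/2]$. By (3), $N_a$ is still the supremum of $|v_a|$ when the input of the net containing $a$ is zero. The supremum norm of a signal $w$ is denoted by $\|w\|$, and its Lipschitz constant by $\mathrm{Lip}(w)$.

### A. Cascades

Let $L_\tau$ be convolution with $\tau^{-1}e^{-t/\tau}$ on $t\ge0$, and let $H_\tau=I-L_\tau$. These operators have norms at most $1$ and $2$, and they multiply Lipschitz constants by at most the same factors.

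Let $D_T$ be a delay by $T$, and put $P=L_{T/\ell}^{\,\ell}$. The kernel of $P$ is a probability density with mean $T$ and standard deviation $T/\sqrt\ell$. Consequently,

$$\begin{aligned}\mathrm{Lip}(L_\tau w)&\le2\|w\|/\tau,&\|H_\tau w\|&\le\tau\,\mathrm{Lip}(w),\\ \|(I-P)w\|&\le T\,\mathrm{Lip}(w),&\|(P-D_T)w\|&\le T\,\mathrm{Lip}(w)/\sqrt\ell.\end{aligned}\tag{9}$$

For every integrable kernel $\kappa$, we also have

$$\lim_{\tau\to0}\|H_\tau\kappa\|_1=0,\qquad\lim_{\tau\to\infty}\|H_\tau\kappa\|_1=\|\kappa\|_1+\Big|\int\kappa\Big|,\tag{10}$$

$$\lim_{T\to\infty}\lim_{\ell\to\infty}\|(I-P)\kappa\|_1=2\|\kappa\|_1.\tag{11}$$

These limits are direct for continuous kernels of compact support, and they extend by density.

A *cascade* is an idealized network in which each net is a path starting at its root, and each node obeys

$$v_a=L_{\tau_a}p_a+H_{\tau_a}w_a,\qquad w_a=\sum_bc_{ab}v_b.\tag{12}$$

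Here $p_a$ is the input of the net if $a$ is a root, and the voltage of the preceding node otherwise. The *coupled signal* $w_a$ involves nodes of other nets, with $c_{ab}\ge0$ and $\sum_bc_{ab}\le1$. Nodes have nonnegative integer ranks $r(a)$, and the right side of (12) involves only nodes of lower rank.

A sizing chooses $\tau_a$ at each root. A larger gate has a smaller time constant.

*Lemma 4:* Fix a finite set of positive rational time constants, a bound on the ranks, and $\varepsilon>0$. A cascade with these parameters and rational coefficients can be converted in polynomial time into a network of Section II-B with the same nets and sizings. For all sizings and inputs, corresponding voltages differ by at most $\varepsilon$.

*Proof:* Let $m$ be the number of nodes, and let $0<\xi<1$. Join $a$ to its predecessor, or to its source, by a conductance $\xi^{r(a)}/\tau_a$. Add capacitors $\xi^{r(a)}c_{ab}$ from $a$ to $b$, and a capacitor $\xi^{r(a)}(1-\sum_bc_{ab})$ from $a$ to ground. By induction on rank, every node has a capacitive path to ground.

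Multiply the current equation at $a$ by $\tau_a\xi^{-r(a)}$ and apply $L_{\tau_a}$. The elements introduced for $a$ give (12). An element introduced for a node $b$ of higher rank adds one of the terms

$$\xi^{r(b)-r(a)}\frac{\tau_a}{\tau_b}L_{\tau_a}(v_b-v_a),\qquad\xi^{r(b)-r(a)}c_{ba}H_{\tau_a}(v_b-v_a).$$

The true voltages therefore satisfy (12) with error $O(\xi m\|v\|)$, where $\|v\|=\max_a\|v_a\|<\infty$.

Let $v^\circ$ be the solution of the cascade. Equation (12) amplifies signals and errors by at most $3$ per rank. Hence $\|v^\circ\|=O(1)$ and $\|v-v^\circ\|=O(\xi m\|v\|)$. Taking $\xi$ to be a sufficiently small constant divided by $m$ proves the lemma. ■

It is thus enough to construct cascades that satisfy the required inequalities with a constant margin.

### B. Failure of Monotonicity

Four single-node nets already show that there need be no least solution. Fix $0<c<1/4$. A source net has time constant $1$ and no coupled signal. Two middle nets each have $c$ times the source voltage as their coupled signal, and each may be very fast or very slow. A fourth net, much slower still, has $c$ times the mean of the middle voltages as its coupled signal.

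By (10), the noise on the fourth net tends to $c+kc^2/2$, where $k$ is the number of slow middle nets. All other noise is at most $c$. Under the uniform bound $c+3c^2/4$, a sizing is feasible exactly when at least one middle gate is large. There are therefore two incomparable minimal solutions.

### C. Selection Blocks

We use the hardness of Label Cover, which follows from the PCP theorem [10] and parallel repetition [11]. An instance is a simple bipartite graph on $X\cup Y$ with a map $\pi_{xy}:[q]\to[q']$ on each edge. A labeling $\sigma$ satisfies the edge if $\pi_{xy}(\sigma(x))=\sigma(y)$.

For every integer $d\ge2$, there are constants $q\ge d$ and $q'$ for which it is NP-hard to distinguish two cases. In a *yes-instance*, some labeling satisfies all edges. In a *no-instance*, no labeling satisfies more than a fraction $d^{-3}$ of them.

A *block* has a single-node net $(x,A)$ for every $x\in X$ and every $A\subseteq[q]$ with $|A|\ge d-1$. The *height* of this net is $|A|-d+1$.

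- Nets of height zero are *relays*. Their coupled signal comes from outside the block.
- The other nets are *selectors*. The children of $(x,A)$ are the $d$ nets $(x,A\setminus\{e\})$ in which $e$ is one of the $d$ smallest elements of $A$. The coupled signal of a selector is the mean voltage of its children.
- Every net has two sizes, *slow* and *fast*, except that the nets $(x,[q])$ can only be slow.

A *conflict* is a set of $d$ relays $(x_1,A_1),\dots,(x_d,A_d)$ such that the $x_r$ are distinct neighbors of some $y$ and the sets $\pi_{x_ry}(A_r)$ are pairwise disjoint. For constant $d$ and $q$, there are polynomially many conflicts.

The next proof uses the familiar decoding by maximal disjoint families, as in [12].

*Lemma 5:* For a yes-instance, a block can be sized so that every slow selector has at most one fast child and every conflict has at most one slow relay. For a no-instance, every sizing has a slow selector with only fast children or a conflict with only slow relays.

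*Proof:* Given a labeling $\sigma$ that satisfies all edges, make $(x,A)$ slow exactly when $\sigma(x)\in A$. At most one child of a slow selector omits $\sigma(x)$. At most one of the disjoint projections in a conflict contains $\sigma(y)$. This proves the first claim.

For the second, suppose that a sizing has neither configuration. Descending from $(x,[q])$ through slow children gives a slow relay $(x,A_x)$ for each $x$.

For each $y$, choose a maximal family of neighbors $x$ whose sets $\pi_{xy}(A_x)$ are pairwise disjoint. It has at most $d-1$ members. The union $Z_y$ of these sets has at most $(d-1)^2$ elements, and it meets $\pi_{xy}(A_x)$ for every neighbor $x$.

Choose labels independently and uniformly from $A_x$ and $Z_y$. Every edge is satisfied with probability at least $(d-1)^{-3}>d^{-3}$, a contradiction. ■

### D. Amplifying the Overshoot

A *line* with coupled signal $w$, delay $T$, and $\ell$ sections is a net with one size, input $u$, and node voltages

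$$z_0=L_\Theta u,\qquad z_r=L_{T/\ell}z_{r-1}+H_{T/\ell}w\quad(1\le r\le\ell).$$

The constant $\Theta\ge1$ will be very large. Induction gives

$$z_r=L_{T/\ell}^{\,r}L_\Theta u+(I-L_{T/\ell}^{\,r})w.\tag{13}$$

The far end therefore receives approximately $w(t)-w(t-T)$. It can collect an overshoot and an earlier undershoot at the same instant. This produces the factor $2$ in the next theorem.

*Theorem 2:* Fix $0<U<1/2$ and $U\le U'<\min\{1,U/(1-2U)\}$. It is NP-hard to distinguish networks in which

- some sizing has noise at most $U$ at every node, from those in which
- every sizing has noise greater than $U'$ at some root.

This holds even if every net is a path and every gate has at most two sizes. If $U'<U/(1-U)$, it holds even if every net is a single node.

*Proof:* Choose a positive rational $c<U$ with $c/(1-2c)>U'$. Then choose $d$ large and $\eta>0$ small so that

$$\begin{gathered}U_0\triangleq c(1+2\eta+2/d)+2\eta<U,\qquad2/d+\eta<U,\\ 1-\eta>U',\qquad\frac{c-2\eta}{1-2c}>U'.\end{gathered}\tag{14}$$

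The sequence defined by $\mu_1=0$ and $\mu_{j+1}=c(1+2\mu_j)-2\eta$ converges to the last fraction. Fix $J$ with $\mu_J>U'$.

*1) Construction:* Level $1$ consists of one block whose relays have coupled signal zero. For each conflict in each block of level $j<J$, let $\bar v$ be the mean voltage of its relays, and add a line with coupled signal $c\bar v$. Attach to this line a new block of level $j+1$. All relays of the new block have the last voltage $z_\ell$ of the line as their coupled signal.

The parameters chosen below are constants. The cascade therefore has polynomial size and bounded rank.

*2) Time constants:* By (9), (12), and (13), the amplitude and Lipschitz constant of a voltage are bounded once the time constants on which it depends have been fixed. These bounds are independent of the Label Cover instance, the sizing, the inputs, the number of sections in a line, and $\Theta\ge1$.

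We treat the levels in order. Within a level, $\alpha_k$ and $\beta_k$ denote the fast and slow time constants at height $k$.

At level $1$, put $\beta_0=1$. At a later level, let $P$ and $\bar v$ belong to the preceding line. By (9), we can take $\beta_0$ so large that, for all sizings and inputs,

$$\|c(I-P)L_{\beta_0}\bar v\|\le\eta.\tag{15}$$

Next choose $\beta_1,\alpha_0,\beta_2,\alpha_1,\dots$ in this order, with $\alpha_k<\beta_k$. Make each small enough to ensure the following.

(a) $\|H_{\beta_{k+1}}v\|\le\eta$ for the voltage $v$ of every slow net of height $k$.

(b) $\|H_{\alpha_k}w\|\le\eta$ for the coupled signal $w$ of every net of height $k$.

(c) The response of $H_{\beta_{k+1}}L_{\alpha_k}$ to a unit step exceeds $1-\eta$ at some time.

The signals in (a) and (b) depend only on earlier choices, so (9) applies. The peak in (c) tends to $1$ as $\alpha_k/\beta_{k+1}\to0$.

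To choose the lines, consider a chain of conflicts $Q_1,Q_2,\dots$ containing only slow relays, where $Q_{j+1}$ lies in the block attached to $Q_j$. Apply a common input $u^{(j)}$ to the relays of $Q_j$, and zero to all other nets. The relays of $Q_j$ then share a voltage $V_j$, where

$$V_1=L_1u^{(1)},\qquad V_{j+1}=L_{\beta_0}u^{(j+1)}+cH_{\beta_0}(I-P)V_j.$$

Here $\beta_0$ belongs to level $j+1$ and $P$ to level $j$. Thus $V_j=\sum_{r\le j}\kappa_{jr}*u^{(r)}$, with integrable kernels that do not depend on the instance, and $\|\kappa_{jj}\|_1=1$. Each relay of $Q_j$ has noise at least

$$\nu_j\triangleq\tfrac12\sum_{r<j}\|\kappa_{jr}\|_1.$$

By (11), we can choose $T$ and $\ell$ at level $j$ so that

$$\tfrac c2\sum_{r\le j}\|(I-P)\kappa_{jr}\|_1\ge c(1+2\nu_j)-\eta.$$

By (15) at level $j+1$, applying $H_{\beta_0}$ reduces the left side by at most $\eta$. Therefore

$$\nu_{j+1}\ge c(1+2\nu_j)-2\eta,\qquad\text{and hence}\qquad\nu_J\ge\mu_J>U'.\tag{16}$$

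Finally, take $\Theta\ge\max\{1,\beta_0/\eta\}$ for the values $\beta_0$ of all levels. By (9), (13), and (15), a slow relay above level $1$, with input $u$ and voltage $v$, satisfies

$$\|v-L_{\beta_0}u-c(I-P)\bar v\|\le2\eta.\tag{17}$$

*3) Yes-instances:* Size every block as in Lemma 5. By (b), a fast net has noise at most $\eta$ and amplitude at most $1/2+\eta\le1$. A slow selector has at most one fast child. By (a), its noise is at most $2/d+\eta<U$.

We show by induction on the level that slow relays have noise at most $U_0$. At level $1$, their noise is zero. If the claim holds at level $j$, the slow relays there have amplitude at most $1/2+U_0<1$. A conflict contains at most one of them, so

$$\|\bar v\|\le1/2+\eta+1/d.$$

By (13), every node of the attached line has noise at most $2c\|\bar v\|\le U_0-2\eta$. By (17), the slow relays of level $j+1$ have noise at most $U_0$. All noise is therefore below $U$ by a constant margin.

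*4) No-instances:* Fix any sizing. Suppose first that some slow selector has only fast children. Switch their inputs together from $-1/2$ to $1/2$, and hold all other inputs at zero. By (c), the selector has noise greater than $1-\eta>U'$.

Otherwise, Lemma 5 gives a conflict of slow relays in every block. Following such conflicts from level $1$ gives a chain $Q_1,\dots,Q_J$. By (16), the relays of $Q_J$ have noise at least $\mu_J>U'$.

In both cases, the violating node is a root and the margin is constant. Lemma 4 completes the proof of the first statement.

*5) Single-node nets:* Let $U'<U/(1-U)$. Choose $c<U$ with $c/(1-c)>U'$, and replace the last denominator in (14) by $1-c$. Omit the lines, and give the relays of each new block the coupled signal $c\bar v$.

In a yes-instance, a slow relay has noise at most $2c\|\bar v\|\le U_0$, as before. Along a slow chain, $\kappa_{j+1,r}=cH_{\beta_0}\kappa_{jr}$ for $r\le j$. Since $\int\kappa_{jj}=1$, (10) allows us to choose $\beta_0$ so that $\nu_{j+1}\ge c(1+\nu_j)-2\eta$. These bounds exceed $U'$ after a constant number of levels. The rest of the proof is unchanged. ■

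*Corollary 2.1:* For every $0<U\le1/3$, the noise guarantee $U/(1-2U)$ of Theorem 1 cannot be replaced by a smaller constant unless P = NP. This remains true if the requirement on gate sizes is dropped.

## V. Noise With One Transition per Aggressor

Suppose that each aggressor makes one step, with freely chosen time and direction. The noise at a node $a$ of net $i$ becomes

$$N^{(1)}_a(S)\triangleq\sum_{j\ne i}\ \sup_{t\ge0}\Big|\int_0^th_{aj}\Big|.$$

Always $N_a^{(1)}\le N_a$, with equality when every step response is a pulse with a single extremum. On general networks, however, the two definitions lead to very different sizing problems.

*Theorem 3:* Fix $0<U\le U'<1$. It is NP-hard to distinguish networks in which some sizing has $N^{(1)}_a\le U$ at every node from those in which every sizing has $N^{(1)}_a>U'$ at some node. This holds even if every net is a path and every gate has at most two sizes.

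*Proof:* Fix a rational $0<c\le U/5$, an integer $p$ with $c^22^{p-2}>1$, and an integer $d\ge2^p$ with $2/d<U$.

A *filter* with input $w$ consists of $p$ lines with delays $3,3^2,\dots,3^p$ and $\ell$ sections each. The first has coupled signal $cw$. The coupled signal of each later line is the last voltage of the preceding line.

Take one block and one single-node source net with voltage $L_1u_0$. Feed this voltage to a filter, and use the last voltage of the filter as the coupled signal of all relays. For each conflict, add another filter whose input is the mean voltage $\bar v$ of that conflict.

Define $F_j=\prod_{r=1}^j(I-D_{3^r})$ for $1\le j\le p$. The step response of $F_j$ consists of disjoint pulses of height $\pm1$. Hence

$$\|F_jw\|\le1\quad\text{if }w\text{ has total variation at most }1.\tag{18}$$

The step response of $(I-D_3)^2$ is $1$ on $[0,3)$, $-1$ on $[3,6)$, and zero elsewhere. The remaining factors of $F_p^2$ shift this waveform by distinct multiples of $9$. Their largest coefficient has magnitude $2^{p-1}$. If $u_0$ is a unit step, it follows that

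$$\|F_p^2L_1u_0\|\ge2^{p-1}(1-2e^{-3})\ge2^{p-2}.\tag{19}$$

Choose the parameters in the following order. Take $\eta$ small, then $\beta_0$ large, and then $\beta_1,\alpha_0,\dots$ according to (a)–(c) of Section IV-D. Finally, take $\ell$ and $\Theta$ large. This order is possible because the amplitude and Lipschitz bounds do not depend on $\ell$ or $\Theta$. We write $o(1)$ for errors that these choices make arbitrarily small, uniformly over instances, sizings, and inputs.

By (9) and (13), the input of a line contributes $o(1)$ to every other net. The noise waveform at the end of the $j$th line of a filter is $cF_jw+o(1)$. Every node of the next line has noise at most twice its amplitude, up to $o(1)$. A fast relay has voltage $L_{\alpha_0}u+o(1)$, and a slow relay has voltage

$$L_{\beta_0}u+cF_pL_1u_0+o(1).$$

For a yes-instance, use the sizing of Lemma 5, and let every input make at most one step. By (18), the noise in the first filter and on the relays is at most $2c+o(1)$. Selectors have noise at most $2/d+\eta$, as in Theorem 2.

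Up to $o(1)$, each $\bar v$ is the sum of two signals. One has amplitude at most $1/2$ and total variation at most $1$. The other has amplitude at most $c/d$. Thus

$$\|cF_j\bar v\|\le c(1+2^pc/d)+o(1)\le2c+o(1),$$

and the same bound holds for $\|c\bar v\|$. Every node of a conflict filter therefore has noise at most $4c+o(1)$. All noise is below $U$ by a constant margin.

For a no-instance, apply Lemma 5. A slow selector with only fast children has $N^{(1)}>1-\eta>U'$ by (c). If instead a conflict has only slow relays, one step at the source produces $c^2F_p^2L_1u_0+o(1)$ at the end of its filter. By (19), the peak exceeds $1$. Lemma 4 transfers both cases to RC networks. ■

## VI. Nonlinear Drivers and General Interconnect

Imitation does not require linearity. Let the interconnect be any set of *runs* that is independent of the sizes and closed under truncation in time. A run consists of continuous node voltages and measurable driver currents on an interval $[0,t_1]$, with all roots initially in $[0,1]$. Inductance and fixed nonlinear loads are allowed.

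Gate $i$ delivers the current

$$s(i)\,I_i\big(u_i(t),\,v_{o_i}(t)-e_i(t)\big),$$

where $u_i(t)\in[0,1]$ is its control and $e_i(t)$ is a common shift of its two supply rails. Both are measurable. We assume that $I_i$ is continuous and that $I_i(0,v)\le0\le I_i(1,v)$ for $0\le v\le1$. A static, leakage-free model of a CMOS inverter has this form.

Fix $\delta>0$. The *specification* of net $i$ is any condition on $u_i$ and the voltages of that net which includes the requirement $-\delta<v_{o_i}<1+\delta$ throughout the run. It may also bound glitches, delays, and slews.

A sizing is *safe* if no run with all shifts zero violates a specification. It is *$\gamma$-robust* if, for each $i$, no run with $e_i=0$ and $|e_j|\le\gamma$ for $j\ne i$ violates the specification of net $i$. A *verifier* either certifies safety or returns a violating run with zero shifts.

Start from the smallest sizes, and call the verifier repeatedly. If some root reaches $-\delta$ or $1+\delta$ in the returned run, select a net whose root does so first. Otherwise, select any net whose specification fails. Move the selected gate to its next size, or report failure if there is none.

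Blaming the first failure is an idea from assume–guarantee reasoning [13].

*Theorem 4:* After at most $\sum_i|\Lambda_i|$ verifier calls, this procedure either returns a safe sizing $S$ with $S\le S^*$ for every $\delta$-robust $S^*$, or correctly reports that no $\delta$-robust sizing exists.

*Proof:* Let $S\le S^*$, where $S^*$ is $\delta$-robust, and let $i$ be the selected gate. As in Theorem 1, it suffices to exclude $s(i)=s^*(i)$.

If a root reaches $-\delta$ or $1+\delta$, truncate the run at the first such time. In either case, the resulting run violates the specification of net $i$ and keeps all roots in $[-\delta,1+\delta]$.

Fix $j\ne i$ and a time $t$. By continuity, the set

$$\{I_j(u,v_{o_j}(t)-e):0\le u\le1,\ |e|\le\delta\}$$

is an interval. It contains $I_j(u_j(t),v_{o_j}(t))$. It also contains zero, because an allowed shift brings the second argument into $[0,1]$. It therefore contains $(s(j)/s^*(j))\,I_j(u_j(t),v_{o_j}(t))$.

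Filippov's lemma [14] states that if $f(t,z)$ is continuous, $Z$ is compact, and a measurable $y(t)$ lies in $f(t,Z)$ for all $t$, then $y(t)=f(t,z(t))$ for a measurable $z(t)\in Z$. Hence gate $j$, at size $s^*(j)$, can reproduce its original current with a measurable control and a shift bounded by $\delta$.

If $s(i)=s^*(i)$, gate $i$ reproduces its current with its original control and no shift. The same violation then occurs under $S^*$, contrary to robustness. ■

*Corollary 4.1:* Fix $0\le\gamma<\delta<1$. Unless P = NP, no polynomial-time algorithm can always return a safe sizing or correctly report that none is $\gamma$-robust. This holds even for linear RC networks with only the root requirement.

*Proof:* Let runs start at rest, and let $I_i(u,v)=(u-v)/\hat r_i$. Choose $U<1/2$ with

$$\delta/(1+2\delta)<U<\delta/(1+2\gamma).$$

As in Lemma 1, a sizing with noise at most $U$ has overshoot at most $(1+2\gamma)U<\delta$ at each root when the other drivers are shifted by at most $\gamma$. It is therefore $\gamma$-robust. A sizing with noise greater than $\delta$ at a root is unsafe. Since $\delta<U/(1-2U)$, Theorem 2 applies with $U'=\delta$. ■

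## VII. Conclusion

Exact coupling noise is not monotone in the aggressor sizes, but its departure from monotonicity is controlled by the overshoot at the driver outputs. For linear RC networks with fixed capacitances and finite libraries, this gives a polynomial-time sizing algorithm with no loss in area and with noise at most $U/(1-2U)+\varepsilon$. For $U\le1/3$, that noise level is optimal unless P = NP.

These are worst-case results. The hard networks use widely separated element values, and we report no experiments. Timing is treated through per-net budgets. Path constraints, switching windows, and the effect of size-dependent capacitances on noise are not covered. For single-node nets, the exact threshold remains open between $U/(1-U)$ and $U/(1-2U)$.
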